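# On Generalized Variational Inequalities Involving Relaxed Operators and the Essential Angle of the Constraint Set

Claude

*Autonomous unpublished manuscript*

We study a generalized variational inequality (GVI) in Hilbert space involving a strongly monotone Lipschitz operator $f$, a relaxed Lipschitz operator $S$, and a relaxed monotone operator $T$. We assume that $S$ and $T$ are maximal, everywhere defined, and bounded on bounded sets, and that the constants make $f+T-S$ strongly monotone. We attach an angle $\beta$ to the constants and an angle $\omega(K)$ to the constraint set, and prove solvability when $\beta+\omega(K)<\pi$. For balls this condition always holds. If $K$ is bounded and $\beta+\omega(K)>\pi$, the solution set can be noncompact, and if $K$ is also an ellipsoid it can be empty. A strongly convergent algorithm is given for sufficiently round smooth sets.

## 1. INTRODUCTION

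Existence theorems for variational inequalities usually rest on compactness of the constraint set or on some form of monotonicity, such as the pseudomonotonicity of Brezis [4]. Without either, even an affine problem on a Hilbert ball can be unsolvable [7]. Verma [14] treated a GVI involving relaxed operators by a projection algorithm, under an inequality linking six constants and the step size. Variants appear in [3, 12], and [11] surveys the subject. More recent work [9, 10] uses monotonicity of a pair of operators, which here is the pair $(f+T-S,f)$. Neither Verma's condition nor monotonicity of this pair takes account of the constraint set $K$.

Here we show that the shape of $K$ determines how far beyond monotonicity one can go. Our condition is $\beta+\omega(K)<\pi$, where $\beta<\pi$ depends only on the six constants and $\omega(K)\le\pi/2$ only on $K$. The range $\beta<\pi/2$ contains Verma's contraction condition. There the above pair is strongly monotone and the argument is standard. Our contribution concerns bounded sets and $\beta\ge\pi/2$. On balls and many other noncompact sets, Verma's restriction on the Lipschitz constants disappears, and $S$ and $T$ may be discontinuous and multivalued.

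The threshold is sharp for every bounded $K$ as regards having a nonempty compact solution set. For every ellipsoid it is sharp as regards existence alone. We do not decide the case $\beta+\omega(K)=\pi$. For $\beta\ge\pi/2$, our algorithm is implicit in $S$ and $T$ and requires a single smooth, strongly convex constraint.

Several tools are borrowed. Angles summing to less than $\pi$ occur in the small angle theorem of Chen *et al.* [5], which concerns the stability of feedback systems assumed to be well posed. Unlike the angles used there, $\omega(K)$ ignores compact perturbations. Lemma 3.1 is a computation with the scaled relative graphs of [13]. Lemma 3.3 adapts the theory of stably solvable maps of Furi, Martelli, and Vignoli [8]. Bisection on a multiplier was used by Anagnostides, Panageas, and Yan [1] for nonmonotone affine problems on finite-dimensional Euclidean balls.

## 2. PRELIMINARIES

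Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed, and convex, with projection $P_K$ and normal cone $N_K$. Given $f\colon H\to H$ and $S,T\colon H\to2^H$, the GVI asks for $x\in H$, $w\in S(x)$, and $z\in T(x)$ with $f(x)\in K$ and
$$\langle f(x)-(w-z),\,v-f(x)\rangle\ge0\qquad\text{for all }v\in K.\tag{1}$$
Equivalently, $f(x)=P_K(w-z)$. The *solution set* is the set of such $x$.

We fix constants, of which only $m$ and $d$ may be infinite, satisfying
$$0<r\le s,\qquad 0\le k\le m,\qquad c\ge0,\qquad d>0,\qquad r+k-c>0.\tag{2}$$
We write $\Delta x=x-x'$, and likewise for other variables.

**DEFINITION 2.1.** The triple $(f,S,T)$ is *admissible* if:

(a) $f$ is strongly monotone with constant $r$ and Lipschitz with constant $s$;

(b) $-S-kI$ and $T+cI$ are maximal monotone, have nonempty values, and are bounded on bounded sets;

(c) $\|\Delta w\|\le m\|\Delta x\|$ and $\|\Delta z\|\le d\|\Delta x\|$ for all $w\in S(x)$, $w'\in S(x')$, $z\in T(x)$, $z'\in T(x')$. An infinite constant imposes no condition.

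The monotonicity in (b) says precisely that $S$ is relaxed Lipschitz and $T$ is relaxed monotone in the sense of [14]. If $m$ and $d$ are finite, as in [14], then (c) makes $S$ and $T$ single-valued and continuous, so maximality and boundedness are automatic.

We use the following standard facts [2]. Sums of everywhere defined maximal monotone operators are maximal monotone. A maximal monotone graph is sequentially closed in the strong $\times$ weak topology. A maximal monotone operator that is strongly monotone has a single-valued Lipschitz inverse on $H$. The last fact applies to $f$, and to $\nu f+T-S$ for every $\nu\ge1$.

**DEFINITION 2.2.** Put $D(\mu,L)=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge\mu,\ |\zeta|\le L\}$ and
$$\Gamma=\Big\{\frac{\xi+\zeta_1+\zeta_2}{\xi}:\ \xi\in D(r,s),\ \zeta_1\in D(k,m),\ \zeta_2\in D(-c,d)\Big\}.$$
The *angle of the constants* is $\beta=\sup_{\gamma\in\Gamma}|\arg\gamma|$.

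Each numerator has positive real part, and $|\arg\xi|\le\arccos(r/s)$. Hence
$$\beta\le\pi-\arcsin(r/s),\qquad\text{with equality if }m+d=\infty.\tag{3}$$
For the equality, let the imaginary part of $\zeta_1$ or $\zeta_2$ tend to infinity.

Let $\angle(y,y')\in[0,\pi]$ be the angle between two vectors, taken to be $0$ if either vanishes. It satisfies the triangle inequality when the intermediate vector is nonzero. If $\angle(y,y')\le\vartheta<\pi$, plane geometry gives
$$\begin{gathered}\angle(y,y+y')\le\vartheta,\qquad \|y+y'\|\ge\|y\|\sin\vartheta,\\ \|y+y'\|\ge(\|y\|+\|y'\|)\cos(\vartheta/2).\end{gathered}\tag{4}$$

Call finitely many sequences $y_j\rightharpoonup y$, $y_j'\rightharpoonup y',\dots$ *regular* if all limits $\lim_j\langle y_j-y,y'_j-y'\rangle$ exist, including those of each sequence with itself. Bounded sequences become regular on passing to a common subsequence. The limits form a positive semidefinite matrix, which is the Gram matrix of vectors $\hat y,\hat y',\dots$ in a Euclidean space. We call these vectors the *defects*.

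Defects respect linear relations and do not change on passing to subsequences. Also, $\hat y=0$ exactly when $y_j\to y$ strongly. Expanding the inner product gives
$$\lim_j\lim_i\,\langle y_i-y_j,\,y_i'-y_j'\rangle=2\langle\hat y,\hat y'\rangle.\tag{5}$$
Thus any bound $\|\Delta y\|\le L\|\Delta y'\|$ or $\angle(\Delta y,\Delta y')\le\vartheta$ on the differences passes to the defects.

**DEFINITION 2.3.** If $K$ is bounded, its *essential angle* $\omega(K)$ is the supremum of $\angle(\hat p,\hat\eta)$ over all regular pairs of sequences with $p_j\in K$ and $\eta_j\in N_K(p_j)$. If $K$ is unbounded, we put $\omega(K)=\pi/2$.

Since $N_K$ is monotone, $\omega(K)\le\pi/2$ always. By an *ellipsoid* we mean a set $\{u:\langle Qu,u\rangle\le1\}$, where $H$ is infinite-dimensional and $Q$ is bounded, self-adjoint, positive, and invertible. We then write $a$ and $b$ for the least and greatest points of the essential spectrum of $Q$.

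## 3. GENERALIZED VARIATIONAL INEQUALITIES

We begin with three lemmas, and then state the algorithms and the main results. For an admissible triple put $G=I+(T-S)\circ f^{-1}$. This operator is bounded on bounded sets. With $u=f(x)$, problem (1) becomes
$$0\in G(u)+N_K(u).$$

**LEMMA 3.1.** *If $g\in G(u)$, $g'\in G(u')$, and $u\ne u'$, there is $\gamma\in\Gamma$ such that $\|\Delta g\|=|\gamma|\,\|\Delta u\|$ and $\langle\Delta g,\Delta u\rangle=(\operatorname{Re}\gamma)\|\Delta u\|^2$. Consequently, for all $u,u'$,*
$$\angle(\Delta u,\Delta g)\le\beta,\qquad\|\Delta g\|\ge\kappa\|\Delta u\|,\qquad\kappa=(r+k-c)/s.\tag{6}$$

*Proof.* Write $u=f(x)$ and $g=u+z-w$, and likewise with primes. Put $e=\Delta x/\|\Delta x\|$ and
$$[y]=\big(\langle y,e\rangle+i\|y-\langle y,e\rangle e\|\big)/\|\Delta x\|.$$
Then $\xi_0=[\Delta u]\in D(r,s)$, $[-\Delta w]\in D(k,m)$, and $[\Delta z]\in D(-c,d)$. The number $\zeta=[\Delta z-\Delta w]$ has the same real part as $[-\Delta w]+[\Delta z]$, and its imaginary part is nonnegative and no larger. So $\zeta$ lies in $D(k,m)+D(-c,d)$, which is convex and symmetric about the real axis.

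By the Cauchy–Schwarz inequality, $\langle\Delta u,\Delta z-\Delta w\rangle/\|\Delta x\|^2$ lies between $\operatorname{Re}(\xi_0\zeta)$ and $\operatorname{Re}(\bar\xi_0\zeta)$. It therefore equals $\operatorname{Re}(\bar\xi\zeta)$ for some $\xi$ on the shorter arc of $|\xi|=|\xi_0|$ joining $\bar\xi_0$ to $\xi_0$. This arc lies in $D(r,s)$. The pairs $(\Delta u,\Delta g)/\|\Delta x\|$ and $(\xi,\xi+\zeta)$ now have the same Gram matrix. Take $\gamma=(\xi+\zeta)/\xi$. ∎

**LEMMA 3.2.** *Let $K$ be bounded.*

(i) *If $K$ is compact, then $\omega(K)=0$. For any nonempty compact convex $C$, we have $\omega(K+C)\le\omega(K)$.*

(ii) *Let $K=\{u:\varphi_i(u)\le0,\ 1\le i\le N\}$, where the $\varphi_i$ are convex, differentiable, and negative at a common point $\bar u$. Suppose that $\nabla\varphi_i=A_i+C_i$, where $C_i$ maps bounded sets to relatively compact sets, $A_i$ is bounded on bounded sets, and $\angle(u-u',A_iu-A_iu')\le\vartheta\le\pi/2$ for all $u,u'$. Then $\omega(K)\le\vartheta$.*

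(iii) *If $K$ is an ellipsoid, then $\sin\omega(K)=(b-a)/(b+a)$.*

*Proof.* (i) In a compact set, $\hat p=0$. A normal to $K+C$ at $p_j+y_j$, where $p_j\in K$ and $y_j\in C$, is normal to $K$ at $p_j$. Along a subsequence, $\hat y=0$.

(ii) The multiplier rule gives $\eta_j=\sum_i\lambda_{ij}\nabla\varphi_i(p_j)$, with $\lambda_{ij}\ge0$ and $\lambda_{ij}\varphi_i(p_j)=0$. By convexity,
$$\langle\eta_j,p_j-\bar u\rangle\ge\sum_i\lambda_{ij}|\varphi_i(\bar u)|,$$
so the multipliers are bounded. Along a subsequence, $\hat\eta$ is therefore a nonnegative combination of the defects of the sequences $A_ip_j$. If $\hat p\ne0$, these all lie in the convex cone of half-angle $\vartheta$ about $\hat p$.

(iii) Truncating the spectrum gives $Q=A+C$, with $aI\le A\le bI$ and $C$ compact. Since $\|A-\frac{a+b}2I\|\le\frac{b-a}2$, part (ii) yields the upper bound. If $a<b$, choose weakly null unit vectors $e_j\perp e_j'$ with $(Q-a)e_j\to0$ and $(Q-b)e_j'\to0$. Let $p_j\in\partial K$ be a positive multiple of $\sqrt b\,e_j+\sqrt a\,e_j'$, and let $\eta_j=Qp_j$. Then $\cos\angle(\hat p,\hat\eta)=2\sqrt{ab}/(a+b)$, which gives equality. ∎

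Thus $\omega(K)=0$ for balls, for finite intersections of balls with nonempty interior, and for sums of a ball and a compact convex set. By Rellich's theorem, the same holds for $\{u\in H_0^1(\Omega):\int(|\nabla u|^2+u^4)\le1\}$ with $\Omega\subset\mathbb R^3$ bounded.

Let $\alpha$ denote the Kuratowski measure of noncompactness, whose standard properties are given in [6].

**LEMMA 3.3.** *Let $h\colon H\to H$ be Lipschitz with bounded range, and put $\Psi_\tau=I+\tau h$. Suppose there is $\delta>0$ such that $\alpha(\Psi_\tau(Y))\ge\delta\alpha(Y)$ for all bounded $Y$ and all $\tau\in[0,1]$. Then $\Psi_1$ has a zero.*

*Proof.* Call $\tau$ good if $\Psi_\tau(y)=C(y)$ is solvable for every continuous $C\colon H\to H$ with relatively compact range. By Schauder's theorem, $0$ is good. It suffices to show that $\tau'$ is good whenever $\tau\in[0,1]$ is good and $|\tau'-\tau|\operatorname{Lip}(h)\le\delta/2$.

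Given $C$, put $C'=C-(\tau'-\tau)h$ and
$$Z_0=\overline{\operatorname{co}}\,C'(H),\qquad Y_j=\Psi_\tau^{-1}(Z_j),\qquad Z_{j+1}=\overline{\operatorname{co}}\,C'(Y_j).$$
These sets are nonempty because $\Psi_\tau$ is onto. They are bounded because $C$ and $h$ have bounded range. The $Z_j$ decrease, and
$$\alpha(Z_{j+1})\le\tfrac\delta2\,\alpha(Y_j)\le\tfrac12\,\alpha(Z_j).$$
By Kuratowski's intersection theorem, $Z=\bigcap_jZ_j$ is nonempty, compact, and convex.

Since $\tau$ is good, some $y$ satisfies $\Psi_\tau(y)=P_ZC'(y)$. This $y$ lies in every $Y_j$, so $C'(y)\in Z$. Hence $\Psi_\tau(y)=C'(y)$, that is, $\Psi_{\tau'}(y)=C(y)$. ∎

**ALGORITHM 3.1** [14]. Given $x_0\in H$ and $t>0$, take $w_n\in S(x_n)$ and $z_n\in T(x_n)$, and set
$$f(x_{n+1})=P_K[(1-t)f(x_n)+t(w_n-z_n)].$$

The second algorithm applies to $K=\{u:\varphi(u)\le0\}$, where $\varphi\colon H\to\mathbb R$ is differentiable and
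$$\inf\varphi<0,\qquad R=I-\nabla\varphi\ \text{ is $\sigma$-Lipschitz},\qquad\sigma<1,\qquad\beta+\arcsin\sigma<\pi.\tag{7}$$
Then $\varphi$ is strongly convex, and $\angle(\Delta u,\Delta\nabla\varphi)\le\arcsin\sigma$. Lemma 3.2 gives $\omega(K)\le\arcsin\sigma$. Moreover,
$$q=\frac{\sigma}{\sin\max\{\beta,\pi/2\}}<1.$$

**ALGORITHM 3.2.** Choose $x_0\in H$ and put $J_0=[0,1]$. At step $n$, let $t_n$ be the midpoint of $J_n$. Find $x_{n+1}$, $w_{n+1}\in S(x_{n+1})$, and $z_{n+1}\in T(x_{n+1})$ such that
$$f(x_{n+1})=(1-t_n)R(f(x_n))+t_n(w_{n+1}-z_{n+1}).\tag{8}$$
Writing $u_n=f(x_n)$, put
$$\varepsilon_n=\frac q{1-q}\|u_{n+1}-u_n\|,\qquad\delta_n=\varepsilon_n\|\nabla\varphi(u_{n+1})\|+\varepsilon_n^2.$$
Let $J_{n+1}$ be the closed left half of $J_n$ if $\varphi(u_{n+1})>\delta_n$, the closed right half if $\varphi(u_{n+1})<-\delta_n$, and $J_n$ otherwise.

Step (8) is an unconstrained inclusion for the strongly monotone operator $t_n^{-1}f+T-S$, so it is solvable. With $\lambda_n=(1-t_n)/t_n$ and $g_n=u_n+z_n-w_n$, we measure progress by the Karush–Kuhn–Tucker residual
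$$\rho_n=\|g_{n+1}+\lambda_n\nabla\varphi(u_{n+1})\|+\big|\min\{\lambda_n,-\varphi(u_{n+1})\}\big|.$$

**THEOREM 3.1.** *Let $(f,S,T)$ be admissible, and suppose that*
$$\beta+\omega(K)<\pi.$$

(i) *The solution set of (1) is nonempty and compact. Moreover, if $w_n\in S(x_n)$, $z_n\in T(x_n)$, and $f(x_n)-P_K(w_n-z_n)\to0$, then along a subsequence $x_n\to x$, $w_n\rightharpoonup w$, and $z_n\rightharpoonup z$, where $(x,w,z)$ solves (1).*

(ii) *If $\beta<\pi/2$, so that $K$ may be arbitrary, the solution is unique. For $0<t<\min_{\gamma\in\Gamma}2\operatorname{Re}\gamma/|\gamma|^2$, the sequences $x_n$, $w_n$, $z_n$, and $f(x_n)$ of Algorithm 3.1 converge to $x$, $w$, $z$, and $f(x)$. The errors are $O(\theta_*(t)^n)$, where $\theta_*(t)=\max_{\gamma\in\Gamma}|1-t\gamma|<1$.*

(iii) *If $K=\{\varphi\le0\}$ and (7) holds, Algorithm 3.2 gives $x_n\to x$, $f(x_n)\to f(x)$, and $w_n-z_n\to w-z$ for a solution $(x,w,z)$. If $m$ or $d$ is finite, then also $w_n\to w$ and $z_n\to z$. As $\varepsilon\to0$, a residual $\rho_n\le\varepsilon$ occurs within $O(\log^2(1/\varepsilon))$ steps, with a constant depending on the data and $x_0$.*

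**THEOREM 3.2.** *Let $K$ be bounded, let the constants satisfy (2), and suppose that $\beta+\omega(K)>\pi$.*

(i) *Some admissible triple has a noncompact solution set.*

(ii) *If $K$ is an ellipsoid, some admissible triple of affine operators has no solution.*

**COROLLARY 3.1** (cf. [14, Theorem 3.1]). *Let $(f,S,T)$ be admissible with $m,d<\infty$. Suppose that $0<t\le1$ and*
$$\theta=\frac{(1-t)(1-2r+s^2)^{1/2}+\{(1-t)^2-2t(1-t)(k-c)+t^2(m+d)^2\}^{1/2}}r<1.$$
*Then $\beta<\pi/2$, and Algorithm 3.1 converges with ratio $\theta_*(t)\le\theta$.*

This is the condition used in Verma's proof, and the restriction displayed in his theorem comes from it by squaring. His estimates tacitly require $t\le1$. For example, his displayed restriction allows $r=2$, $s^2=7.41$, $m=d=1$, $k=0.02$, $c=0.01$, and $t=3/2$. With $f=2I$, $S=-I$, $T=I$, and $K=H$, the iteration is then $x_{n+1}=-2x_n$.

**COROLLARY 3.2.** *Let $m=d=\infty$.*

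(a) *If $\omega(K)<\arcsin(r/s)$, then (1) is solvable for every admissible triple.*

(b) *On an ellipsoid, (1) is solvable for every admissible triple if $(b-a)/(b+a)<r/s$, and is unsolvable for some admissible triple if $(b-a)/(b+a)>r/s$.*

(c) *On a ball of positive radius, (7) holds with $\sigma=0$, and Algorithm 3.2 converges for every admissible triple.*

**COROLLARY 3.3.** *A bounded set $K$ has a nonempty compact solution set for all constants (2) and all admissible triples if and only if $\omega(K)=0$. On an ellipsoid, (1) is solvable for all such data if and only if $Q$ is a compact perturbation of a multiple of $I$.*

*Proof of Theorem 3.1.* **Step 1: the case $\beta<\pi/2$.** By (3), $m$ and $d$ are finite. Hence $\Gamma$ is a compact subset of the open right half-plane. Algorithm 3.1 reads $u_{n+1}=P_K(u_n-tG(u_n))$, and by Lemma 3.1 this map has Lipschitz constant at most $\theta_*(t)<1$. Its fixed points correspond to the solutions, and $f^{-1}$, $S$, and $T$ are Lipschitz. This proves (ii).

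For the sequences in (i), put $u_n=f(x_n)$, $g_n=u_n+z_n-w_n$, and $e_n=u_n-P_K(w_n-z_n)$. Then
$$p_n=u_n-e_n\in K,\qquad\eta_n=e_n-g_n\in N_K(p_n),\qquad e_n\to0.\tag{9}$$
Let $u=f(x)$ for the solution $x$, and put $\Delta u=u_n-u$ and $\Delta g=g_n-G(u)$. Monotonicity of $N_K$ gives $\langle\Delta g,\Delta u\rangle\le\langle e_n,\Delta u+\Delta g\rangle$. By Lemma 3.1, $\|\Delta u\|=O(\|e_n\|)$. So (i) holds when $\beta<\pi/2$, and we may assume from now on that $K$ is bounded.

**Step 2: compactness.** Relations (9) remain valid, and all the sequences in them are bounded, as are $w_n$ and $z_n$. Pass to a regular subsequence. Then $\hat p=\hat u$ and $\hat\eta=-\hat g$. If $\hat u\ne0$, then $\hat g\ne0$ by (6), and
$$\pi=\angle(\hat g,\hat\eta)\le\angle(\hat g,\hat u)+\angle(\hat p,\hat\eta)\le\beta+\omega(K),$$
a contradiction. Thus $u_n$ and $x_n$ converge strongly. Closedness of the graphs of $S$, $T$, and $N_K$ shows that the limit solves (1). This proves all of (i) except existence.

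**Step 3: existence.** Fix $\varepsilon\in(0,1]$. Since $(1+1/\varepsilon)f+T-S$ is onto, each $p\in H$ can be written as $p=u+\varepsilon g$ with $g\in G(u)$. By (4) and (6),
$$\|\Delta p\|\ge(\|\Delta u\|+\varepsilon\|\Delta g\|)\cos(\beta/2).\tag{10}$$
So $F(p)=g$ defines a single-valued Lipschitz map, the Yosida approximation of $G$. Again by (4) and (6),
$$\angle(\Delta p,\Delta g)\le\beta,\qquad\|\Delta g\|\ge\kappa'\|\Delta p\|,\qquad\kappa'=\kappa/(1+\kappa).$$

Put $h=(F-I)\circ P_K$, which is Lipschitz with bounded range. With $p=P_Ky$ and $\eta=y-p\in N_K(p)$, we have
$$\Psi_\tau(y)=y+\tau h(y)=(1-\tau)p+\tau F(p)+\eta.$$
Given a bounded sequence $y_j$, pass to a subsequence for which $p_j$, $\eta_j$, and $g_j=F(p_j)$ are regular. By (4), the vector $\ell=(1-\tau)\hat p+\tau\hat g$ satisfies
$$\angle(\hat p,\ell)\le\beta,\qquad\|\ell\|\ge\kappa'\cos(\beta/2)\|\hat p\|.$$
Hence $\angle(\ell,\hat\eta)\le\beta+\omega(K)$. This also holds if $\hat p=0$, because $F$ is Lipschitz and so $\ell=0$. The defect of $\Psi_\tau(y_j)$ is $\ell+\hat\eta$, and (4) gives
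$$\|\ell+\hat\eta\|\ge2\delta\|\hat y\|,\qquad 2\delta=\kappa'\cos\frac\beta2\,\cos\frac{\beta+\omega(K)}2>0.\tag{11}$$

Now let $Y$ be bounded with $\alpha(Y)>2\rho>0$. Then $Y$ contains a sequence $y_j$ with mutual distances at least $\rho$. In any finite cover of $\Psi_\tau(Y)$, one member contains a subsequence of $\Psi_\tau(y_j)$. By (5) and (11), that member has diameter at least $2\delta\rho$. Therefore $\alpha(\Psi_\tau(Y))\ge\delta\alpha(Y)$.

Lemma 3.3 provides a zero of $\Psi_1$. We thus obtain
$$p_\varepsilon=u_\varepsilon+\varepsilon g_\varepsilon\in K,\qquad g_\varepsilon\in G(u_\varepsilon),\qquad-g_\varepsilon\in N_K(p_\varepsilon).$$
Comparison with a fixed element of the graph of $G$ in (10) shows that $u_\varepsilon$ is bounded uniformly in $\varepsilon$. Hence so is $g_\varepsilon$. Since $p_\varepsilon=P_K(p_\varepsilon-g_\varepsilon)$,
$$\|u_\varepsilon-P_K(u_\varepsilon-g_\varepsilon)\|\le2\varepsilon\|g_\varepsilon\|\to0.$$
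Step 2 now yields a solution.

**Step 4: convergence of Algorithm 3.2.** For $t\in[0,1]$, let $M_t(u)$ be the unique $u^+$ such that
$$(1-t)R(u)\in tG(u^+)+(1-t)u^+.$$
Then (8) says $u_{n+1}=M_{t_n}(u_n)$. The map $M_1$ is constant. For $t<1$, (4) and (6) give
$$(1-t)\sigma\|\Delta u\|\ge(1-t)\|\Delta u^+\|\sin\max\{\beta,\pi/2\}.$$
So every $M_t$ is a $q$-contraction. Its fixed point $v_t$ satisfies $ty_t+(1-t)\nabla\varphi(v_t)=0$ for some $y_t\in G(v_t)$. In particular, $v_0$ minimizes $\varphi$. Subtraction gives
$$t(y_t-y_{t'})+(1-t)\big(\nabla\varphi(v_t)-\nabla\varphi(v_{t'})\big)=(t'-t)\big(y_{t'}-\nabla\varphi(v_{t'})\big).$$
If $v_t\ne v_{t'}$, the two terms on the left make an angle of at most $\beta+\arcsin\sigma$. Their sum therefore has norm at least
$$\min\{\kappa,1-\sigma\}\,\cos\frac{\beta+\arcsin\sigma}2\ \|v_t-v_{t'}\|.$$
Taking $t'=0$ shows that $v_t$, and hence $y_t$, is bounded. Taking general $t'$ then shows that $t\mapsto v_t$ is Lipschitz.

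The contraction estimate gives $\|u_{n+1}-v_{t_n}\|\le\varepsilon_n$. As $\nabla\varphi$ is $2$-Lipschitz, $|\varphi(u_{n+1})-\varphi(v_{t_n})|\le\delta_n$. By induction, $\varphi(v_t)$ is negative at the left end of $J_n$, and positive at the right end unless that end is $1$. Since $\varphi(v_t)<0$ near $t=0$, the $t_n$ stay away from $0$.

The intervals either stabilize or shrink to a point. In both cases $t_n$ tends to some $t_*\in\bigcap_nJ_n$. With $u=v_{t_*}$, we have
$$\|u_{n+1}-u\|\le q\|u_n-u\|+O(|t_n-t_*|).\tag{12}$$
Thus $u_n\to u$ and $\delta_n\to0$. If the intervals stabilize, then eventually $|\varphi(u_{n+1})|\le\delta_n$, so $\varphi(u)=0$. If they shrink, then $\varphi(u)\le0$, with equality unless $t_*=1$. In either case $\lambda_*=(1-t_*)/t_*$ satisfies $\min\{\lambda_*,-\varphi(u)\}=0$. By (8),
$$g_{n+1}=\lambda_n\big(R(u_n)-u_{n+1}\big)\to-\lambda_*\nabla\varphi(u)\in-N_K(u).$$
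Therefore $x=f^{-1}(u)$, together with any weak cluster point $(w,z)$ of $(w_n,z_n)$, solves (1), and $w_n-z_n\to w-z$. If $m$ or $d$ is finite, one of $w_n$, $z_n$ converges by continuity, and hence both do.

**Step 5: the residual.** The first term of $\rho_n$ equals $\lambda_n\|R(u_n)-R(u_{n+1})\|$. For $N\ge2$, divide the first $N^2$ steps into $N$ blocks of length $N$.

Suppose some block contains no halving. At its last index $n$, we have $\|u_{n+1}-u_n\|=O(q^{N-1})$ and $|\varphi(u_{n+1})|\le\delta_n$. So $\rho_n=O(q^{N-1})$.

Otherwise, $|t_n-t_*|\le2^{-N}$ for $n\ge N^2$. At $n=N^2+N$, (12) then gives
$$\rho_n\le\lambda_n\|u_{n+1}-u_n\|+|\lambda_n-\lambda_*|+|\varphi(u_{n+1})-\varphi(u)|=O(q^N+2^{-N}).$$
Taking $N$ of order $\log(1/\varepsilon)$ proves (iii). ∎

*Proof of Theorem 3.2.* Both parts use one construction. Let $0<\vartheta<\beta$. The argument of the quotient defining $\Gamma$ is continuous on the convex set $D(r,s)\times D(k,m)\times\operatorname{int}D(-c,d)$. There it has supremum $\beta$ and infimum $-\beta$. So we can choose $(\xi,\zeta_1,\zeta_2)$ in this set whose quotient $\gamma$ has argument $\vartheta$.

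Let $E\subset H$ be a closed subspace, identified isometrically with a complex Hilbert space. Let a complex number act by multiplication on $E$ and by its real part on $E^\perp$. For $B\colon H\to H$, put
$$f=\xi,\qquad S=-\zeta_1,\qquad T=\zeta_2+B\circ f.$$
This triple is admissible provided that
$$\operatorname{Lip}(B)\le\varepsilon_0:=\min\{\operatorname{Re}\zeta_2+c,\ d-|\zeta_2|\}/s.$$
Note that $\varepsilon_0>0$ does not depend on $E$. We obtain $G=G_0+B$, where $G_0$ is multiplication by $\gamma$ on $E$ and by a number $\gamma_0>0$ on $E^\perp$.

(i) Choose a regular pair $p_j\rightharpoonup p$, $\eta_j\rightharpoonup\eta$ with $\eta_j\in N_K(p_j)$ and $\omega'=\angle(\hat p,\hat\eta)>\pi-\beta$. Both defects are nonzero, and $0<\omega'\le\pi/2$. Since $p_j-p$ and $\eta_j-\eta$ are weakly null, Gram–Schmidt orthogonalization along a sparse subsequence gives an orthonormal system $e_1,e_1',e_2,e_2',\dots$ with
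$$p_j-p=\|\hat p\|e_j+o(1),\qquad\eta_j-\eta=\|\hat\eta\|(e_j\cos\omega'-e_j'\sin\omega')+o(1).$$
Let $E$ be its closed span, with $ie_j=e_j'$. Take $\vartheta=\pi-\omega'$ and $\lambda=|\gamma|\,\|\hat p\|/\|\hat\eta\|$. As $\gamma=-|\gamma|e^{-i\omega'}$,
$$y_j:=G_0(p_j-p)+\lambda(\eta_j-\eta)\to0.$$
Put $\rho=\|\hat p\|/2$. After discarding finitely many terms, the $p_j$ have mutual distances greater than $2\rho$, and $\|y_j\|\le\varepsilon_0\rho$. Define
$$B(u)=-G_0p-\lambda\eta-\sum_j\max\{0,\,1-\|u-p_j\|/\rho\}\,y_j.$$
The summands have disjoint supports, so $\operatorname{Lip}(B)\le\varepsilon_0$. Also $G(p_j)=-\lambda\eta_j$. Thus every $f^{-1}(p_j)$ is a solution, and these points have no convergent subsequence.

(ii) Here $\omega=\omega(K)>0$, so $a<b$. Take $\vartheta=\pi-\omega$. On $\mathbb C=\mathbb R^2$, consider the real matrices $Q_0=\operatorname{diag}(a,b)$ and $W=Q_0^{-1}\gamma$. For one choice of sign, the unit vector $v$ along $(\sqrt b,\pm\sqrt a)$ is mapped by $Q_0$ to a positive multiple of $e^{-i\omega}v$. Hence $Wv=-\lambda_0v$ for some $\lambda_0>0$.

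By the spectral theorem, there are orthogonal, closed, separable, infinite-dimensional $Q$-invariant subspaces $E_a$ and $E_b$ on which $Q$ is as close in norm to $aI$ and $bI$ as we wish. Splitting off part of $E_a$ if necessary, we may assume that $E=E_a\oplus E_b\ne H$. Identify $E$ with $L^2((0,1);\mathbb C)$, so that $E_a$ and $E_b$ are the real and the purely imaginary functions. Let $W$ act pointwise. Since $Q_0W=\gamma$, we can arrange that $\|QW-\gamma\|\le\varepsilon_0/2$ on $E$.

Choose $0<\varepsilon<\lambda_0$ with $\varepsilon\|Q\|\le\varepsilon_0/2$. For $0\ne y\in E^\perp$ and $\lambda\ge0$, put
$$u_\lambda'=(\gamma_0I+\lambda Q)^{-1}y,\qquad\chi(\lambda)=\langle Qu'_\lambda,u'_\lambda\rangle.$$
By the spectral theorem, $\chi$ is strictly decreasing. Scale $y$ so that $\chi(\lambda_0-\varepsilon)=1$, and choose $\delta>0$ with
$$\|Q\|\delta^2/\varepsilon^2+\chi(\lambda_0)<1.\tag{13}$$
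Let $\tau$ denote the variable in $(0,1)$. For $u\in E$ and $u'\in E^\perp$, define
$$G(u+u')=Q\big[(W+\varepsilon\tau)u-\delta\tau v\big]+\gamma_0u'-y.$$
Then $B=G-G_0$ is affine with $\operatorname{Lip}(B)\le\varepsilon_0$, so $G$ comes from an admissible affine triple.

Suppose that $0\in G(u+u')+N_K(u+u')$. Then $G(u+u')+\lambda Q(u+u')=0$ for some $\lambda\ge0$. Hence $u'=u'_\lambda$ and $\langle Qu,u\rangle+\chi(\lambda)\le1$, with equality if $\lambda>0$. It follows that $\lambda\ge\lambda_0-\varepsilon>0$, so equality holds.

The component in $E$ gives $(W+\lambda+\varepsilon\tau)u(\tau)=\delta\tau v$. This matrix is invertible for all but at most two values of $\tau$, so
$$u(\tau)=\frac{\delta\tau}{\lambda-\lambda_0+\varepsilon\tau}\,v\qquad\text{almost everywhere}.$$
If $\lambda_0-\varepsilon\le\lambda<\lambda_0$, this function has a pole in $(0,1]$ and is not in $L^2$. If $\lambda\ge\lambda_0$, then $\|u\|\le\delta/\varepsilon$, and (13) contradicts the equality just obtained. So there is no solution. ∎

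*Proof of the corollaries.* For Corollary 3.1, write $\gamma=1+\zeta/\xi$ with $\zeta=\zeta_1+\zeta_2$. Then
$$|1-t\gamma|\le\big((1-t)|\xi-1|+|1-t-t\zeta|\big)/r\le\theta,$$
because $|\xi-1|^2\le1-2r+s^2$, $\operatorname{Re}\zeta\ge k-c$, and $|\zeta|\le m+d$. So the compact set $\Gamma$ lies in the open right half-plane, and Theorem 3.1(ii) applies.

Corollary 3.2 follows from (3), Lemma 3.2, and the two theorems. For the ball with center $\bar u$ and radius $\rho$, use $\varphi(u)=(\|u-\bar u\|^2-\rho^2)/2$.

For Corollary 3.3, sufficiency follows from $\beta<\pi$. If $\omega(K)>0$, take $m=\infty$ and $r/s<\sin\omega(K)$, and apply Theorem 3.2. Finally, $a=b$ exactly when $Q-aI$ is compact. ∎

*Remark.* When $\beta>\pi/2$, a change of algorithm is necessary even on the unit ball. In the construction above, take $H$ infinite-dimensional, $E=H$, $B=0$, and $\pi/2<\vartheta<\beta$. The only solution is $0$. Since $|1-t\gamma|>1$ for every $t>0$, Algorithm 3.1 converges to it only from $x_0=0$. Here $-G$ is strongly monotone, so $G$ is not pseudomonotone in the sense of [4]. Algorithm 3.2 nevertheless converges from every starting point.
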